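# The Value of the Full Posterior Covariance in Moving Horizon Estimation with Matérn Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process based moving horizon estimation learns a model from $N$ offline transitions with measured states and weights each residual in its cost by a posterior variance. The posterior correlations between residuals are discarded. We determine what they are worth at low noise, for systems with $n$ states and $m\ge1$ inputs and for Matérn kernels with native space $H^s$, where $s>(n+m)/2+1$ is an integer. We assume a uniformly observable plant in this space whose transition map has a full-rank Jacobian, offline samples spread at random over the state-input set, and a randomly excited horizon of length $M$. With the correlations restored, the model and state errors on compact subsets of the explored region are, with high probability, of order
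$$N^{-(s/n-1/2)}+(N+M)^{-(s/(n+m)-1/2)},$$
up to a noise term and an arbitrarily small loss in the exponents. Examples show that no estimator improves either exponent. On the same examples, the variance-weighted scheme has an error of order at least $N^{-(s/(n+m)-1/2)}$ in its last two estimated states, whatever the horizon.

## I. INTRODUCTION

Moving horizon estimation (MHE) reconstructs the state of a system by fitting a model trajectory to a window of recent measurements [3]. When no model is available, one can be learned. Wolff, Lopez, and Müller [1] train Gaussian processes (GPs) in an offline phase, during which the state is measured. Online, only inputs and outputs are available. The posterior mean then serves as the model, and each residual is weighted by the posterior variance at the estimated state. They prove robust stability up to an offset proportional to the largest error of the posterior mean.

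The residuals in one horizon are values of a single unknown function, so the GP assigns them a full covariance matrix. The scheme of [1] keeps its diagonal. We ask how much accuracy lies in the other entries. As we recall below, these entries allow the online data to correct the model. It is not clear that this should help much: a sample with one scalar output reveals neither the argument nor the value of the transition map.

The journal version [2] of [1] and the recent kernel-based MHE in [4] also learn from offline data. Online GP learning from partial measurements has been analyzed under known structure, such as an observable canonical form [5] or a known linear part [6]. Optimizing hidden states under a full GP covariance is an established algorithmic idea [7], [9], and Ko and Fox [8] combine it with partial state labels. We do not claim this idea. Uniqueness of a model up to coordinates is the subject of realization theory [11] and of identifiability results such as [12], which concern unlimited data. To our knowledge, the accuracy attainable from the two kinds of data in [1] has not been determined.

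The contribution of this work is to determine it, up to an arbitrarily small loss in the exponents. We do so at low noise, for Matérn kernels and for observable, randomly excited plants (Assumptions 1 and 2). Put
$$\kappa_z:=\frac{s}{n+m}-\frac12,\qquad \kappa_x:=\frac sn-\frac12>\kappa_z .$$
Noise-free regression on the offline data has uniform error of order $N^{-\kappa_z}$, up to logarithms [13]. We prove that the full covariance gives $N^{-\kappa_x}+(N+M)^{-\kappa_z}$ on compact subsets of the explored region, and we prove matching lower bounds. In terms of rates, an input-output sample is therefore as valuable as a sample with measured states, until $M$ reaches $N^{\kappa_x/\kappa_z}$. The exponent of the remaining error involves only the state dimension.

Section II gives the setting and Section III the estimator. Section IV states the upper bounds, Section V the lower bounds, and Section VI concludes. The proofs are in the Appendix.

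## II. PRELIMINARIES AND SETTING

We write $|\cdot|$ for the Euclidean norm, $\mathrm{vol}$ for Lebesgue measure, and $a_+=\max\{a,0\}$. Positive constants $C,c$ may change from line to line. They never depend on $N$, $M$, the noise, or the parameters $\lambda,\delta$ below.

Consider the system
$$x(t+1)=f(x(t),u(t))+w(t),\qquad y(t)=h(x(t),u(t))+v(t), \tag{1}$$
with $x(t)\in\mathbb X\subset\mathbb R^n$, $u(t)\in\mathbb U\subset\mathbb R^m$, $m\geq 1$, and $y(t)\in\mathbb R^p$. The sets $\mathbb X,\mathbb U$ are compact and convex with nonempty interior. Put $z=(x,u)$, $\mathbb Z=\mathbb X\times\mathbb U$, $d=n+m$, and $\theta=(f,h)$. We assume $f(\mathbb Z)\subset\mathbb X$. A trajectory with $w=0$ is called *nominal*.

Fix an integer $s>d/2+1$ and a Matérn kernel $k$ of order $s-d/2$, with fixed hyperparameters. Its native (reproducing kernel Hilbert) space $\mathcal H$ on $\mathbb Z$ is the Sobolev space $H^s(\mathbb Z)$, with an equivalent norm [13]. For vector-valued functions, the squared norms of the components are added.

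In the offline phase, the plant is sampled at points $z^d_1,\dots,z^d_N\in\mathbb Z$. We record noisy versions $\tilde z_i\in\mathbb Z$ of these points, together with the successor states and outputs $Y_i=\theta(z_i^d)+\varepsilon_i$. In the online phase, we index the current horizon by $0,\dots,M$ and record $u(t),y(t)$ for $t<M$. Let $\delta_\infty$ be the largest of all the numbers $|w(t)|$, $|v(t)|$, $|\tilde z_i-z_i^d|$, $|\varepsilon_i|$, and let $\delta_2^2$ be the sum of their squares.

**Assumption 1 (smoothness and observability).** We have $\theta\in\mathcal H^{n+p}$. There are $L\ge1$ and $c_o>0$ such that any two nominal trajectories in $\mathbb X$ with the same inputs satisfy
$$\sum_{j=0}^{L-1}|h(x_j,u_j)-h(x_j',u_j)|^2\ge c_o|x_0-x_0'|^2 .$$

**Assumption 2 (excitation).** The points $z_i^d$ are i.i.d. with a density bounded away from zero on $\mathbb Z$. There are nonempty open sets $\mathcal D\subset\mathbb X$ and $\mathcal U\subset\mathbb U$ with the following properties.

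1. $f(\mathcal D\times\mathcal U)=\mathcal D$, and $[D_xf\ \ D_uf]$ has rank $n$ on $\mathcal D\times\mathcal U$.
2. For each compact $\Omega'\subset\mathcal D\times\mathcal U^{2L+1}$ there are $\ell\geq 1$ and $c>0$ as follows. Whenever $t+\ell+2L\le M/2$, the conditional law of $(x(t+\ell),u(t+\ell),\dots,u(t+\ell+2L))$, given the states and inputs up to time $t$, is at least $c\,\mathrm{vol}$ on $\Omega'$.

We call $\mathcal D\times\mathcal U$ the explored region. The estimator does not need to know it.

**Remark 1.** Properties 1 and 2 hold in a standard situation. Let $w=0$, let the inputs be i.i.d. with a density bounded away from zero on $\mathbb U$, and let $Df$ have rank $n$ on $\mathbb Z$. Suppose that a constant input in $\mathcal U:=\operatorname{int}\mathbb U$ yields an equilibrium $x^*$ that is asymptotically stable on all of $\mathbb X$ and has a controllable linearization.

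Let $\mathcal D$ be the set reachable from $x^*$ with inputs in $\mathcal U$. After prefixing $n$ steps at the equilibrium, every point of $\mathcal D$ is reached by an input sequence at which the endpoint map has rank $n$. Hence $\mathcal D$ is open and property 1 holds. By the implicit function theorem, each compact subset of $\mathcal D$ is reached in a fixed time, with density bounded below, from all states near $x^*$. Such states are in turn reached from all of $\mathbb X$ in a fixed time with probability bounded below. This gives property 2.

## III. FULL COVARIANCE GP BASED MHE SCHEME

Fix $\lambda>0$, and let $\tilde D=(\tilde z_i)_{i\le N}$. The offline posterior mean and covariance are [17]
$$m_+(z)^\top=k(z,\tilde D)\big(k(\tilde D,\tilde D)+\lambda I\big)^{-1}[Y_1\ \cdots\ Y_N]^\top,$$
$$k_+(z,z')=k(z,z')-k(z,\tilde D)\big(k(\tilde D,\tilde D)+\lambda I\big)^{-1}k(\tilde D,z').$$
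For a candidate sequence $\bar x\in\mathbb X^{M+1}$, put $\bar z(t)=(\bar x(t),u(t))$ and $\bar Y(t)=(\bar x(t+1),y(t))$. Let $r_i\in\mathbb R^M$ collect the $i$th components of $\bar Y(t)-m_+(\bar z(t))$, $t<M$. Let $K_+(\bar x)$ be the matrix with entries $k_+(\bar z(t),\bar z(t'))$. The estimator is
$$\underset{\bar x\in\mathbb X^{M+1}}{\text{minimize}}\quad J(\bar x):=\sum_{i=1}^{n+p}r_i^\top\big(K_+(\bar x)+\lambda I\big)^{-1}r_i . \tag{2}$$
Deleting the off-diagonal entries of $K_+$ gives the stage cost of [1] with $Q_0=\lambda I$ and $R_0=\lambda I$, up to scaling and discounting. The scheme of [1] also has a prior weighting, which (2) does not need.

Problem (2) estimates the model together with the states. Define
$$V(\bar\theta,\bar x):=\|\bar\theta\|_{\mathcal H}^2+\frac1\lambda\sum_{i\le N}|Y_i-\bar\theta(\tilde z_i)|^2+\frac1\lambda\sum_{t<M}|\bar Y(t)-\bar\theta(\bar z(t))|^2 .$$
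For each component, the minimum over $\bar\theta$ equals $\mathbf y^\top(\mathbf K+\lambda I)^{-1}\mathbf y$, where $\mathbf y$ and $\mathbf K$ are the labels and the Gram matrix of all $N+M$ points. The Schur complement of the offline block is $K_+(\bar x)+\lambda I$. Therefore
$$\min_{\bar\theta}V(\bar\theta,\bar x)=J(\bar x)+\text{a term independent of }\bar x. \tag{3}$$
A solution $\hat x$ of (2) thus comes with a model $\hat\theta$, namely the GP posterior mean given the offline data and the estimated transitions.

## IV. ERROR ANALYSIS

The analysis uses only the following property of the estimate.

**Definition 1.** A pair $(\bar\theta,\bar x)\in\mathcal H^{n+p}\times\mathbb X^{M+1}$ is a *$(B,\delta)$-fit* if $\|\bar\theta\|_{\mathcal H}\le B$ and all residuals $Y_i-\bar\theta(\tilde z_i)$ and $\bar Y(t)-\bar\theta(\bar z(t))$ have norm at most $\delta$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $B>0$, $\gamma\in(0,\kappa_z)$, and a compact $K\subset\mathcal D\times\mathcal U$, and put*
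$$\alpha_{N,M}:=N^{-\kappa_x+\gamma}+(N+M)^{-\kappa_z+\gamma}.$$
*There are $C,c>0$ such that, for all $N\geq 1$ and $M\ge L$, the following holds with probability at least $1-C\exp(-N^c)$. For every $\delta\ge\delta_\infty$, every $(B,\delta)$-fit satisfies*
$$\max_{z\in K}|\bar\theta(z)-\theta(z)|\le C(\delta+\alpha_{N,M}). \tag{4}$$
*Moreover, if $t+L\le M$ and $z(t),\dots,z(t+L-1)\in K$, then*
$$\max_{0\le j\le L}|\bar x(t+j)-x(t+j)|\le C(\delta+\alpha_{N,M}). \tag{5}$$

The proof is in Appendices A–C. It splits the model error into an infinitesimal change of state coordinates and a remainder. The remainder is a function of $n+m$ variables, and the outputs control it. The change of coordinates is invisible in the outputs, but it is a function of only $n$ variables, and the offline data control it.

Combining a stability estimate with a sampling inequality is a known strategy for kernel methods [10]. The difficulty here is that each online equation involves a whole input window and hence $n+(2L+1)m$ variables. A standard sampling inequality would put this number in the exponent. Lemma 1 in the Appendix replaces it by $n+m$, in the uniform norm.

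**Corollary 1.** *Under Assumptions 1 and 2, with probability at least $1-C\exp(-N^c)$, the bounds (4) and (5) hold in each of the following cases.*

1. *The pair is $(\hat\theta,\hat x)$ from (2), $\lambda\ge\delta_2^2$, and $\delta=\sqrt\lambda$.*
2. *The pair minimizes $\|\bar\theta\|_{\mathcal H}$ subject to all residuals having norm at most $\delta$, where $\delta\ge(1+\operatorname{Lip}\theta)\delta_\infty$.*

Thus (2) tolerates noise of small total energy. The constrained version tolerates persistent noise of small amplitude, with a gain independent of $N$ and $M$.

The long optimization needs to be solved only once. Its model can then be frozen and used with a short horizon.

**Corollary 2.** *On the event of Theorem 1, let $\bar\theta$ come from a $(B,\delta)$-fit with $\delta\ge\delta_\infty$. In any later run of (1), with arbitrary inputs, estimate $x(t)$ by minimizing $\sum_{j=t-L}^{t-1}|\bar Y(j)-\bar\theta(\bar z(j))|^2$ over state sequences in $\mathbb X$. Whenever $z(t-L),\dots,z(t-1)\in K$,*
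$$|\hat x(t)-x(t)|\le C\Big(\max_{t-L\le j<t}\big(|w(j)|+|v(j)|\big)+\delta+\alpha_{N,M}\Big).$$

This is a practical robust stability bound of the type proved in [1], with offset $C(\delta+\alpha_{N,M})$. Both corollaries are proved in Appendix D.

## V. APPLICATION TO A SHIFT REGISTER SYSTEM

We now show that both exponents are optimal and that the variances alone do not achieve them. Let $\mathbb X=[-1,1]^n$, $\mathbb U=[-1,1]^m$, $p=1$, and let $\theta_0$ be given by
$$f_0(x,u)=(x_2,\dots,x_n,u_1),\qquad h_0(x,u)=x_1 .$$
There is no noise, the offline points are uniform on $\mathbb Z$, and $x(0)=(\tfrac12,\dots,\tfrac12)$. Let $M\ge4n+4$. The inputs are i.i.d. uniform on $\mathbb U$, except for the last $2n+1$. Of these, the first $n$ equal $(\tfrac12,0,\dots,0)$ and the remaining $n+1$ equal zero. Put $K=[-\tfrac34,\tfrac34]^d$.

**Theorem 2.** *For all sufficiently large $N$ and all $M\ge4n+4$, there are four plants, including $\theta_0$, that satisfy Assumptions 1 and 2 in this experiment. Theorem 1 holds for them with constants independent of $N$ and $M$, and (5) applies at $t=M-L$. Moreover:*

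1. *For every estimator, one of the plants gives*
$$|\hat x(M)-x(M)|\ge c\big(N^{-\kappa_x}+(N+M)^{-\kappa_z}\big)$$
*with probability at least $1/3$. The same holds for $\sup_K|\hat\theta-\theta|$ and every model estimator.*
2. *Consider the scheme of [1] with the model $m_+$, for any $\lambda$, horizon, discount factor, prior, and positive definite weights. One of the plants gives*
$$\max_{j\in\{M-1,M\}}|\hat x(j|M)-x(j)|\ge cN^{-\kappa_z}$$
*with probability at least $1/3$. Here $\hat x(\cdot|M)$ is the sequence estimated at time $M$.*

The proof is in Appendix E. For example, take $n=2$, $m=1$, and the Matérn kernel of order $3/2$, so that $s=3$. The optimal rate is then $N^{-1}+(N+M)^{-1/2}$, up to the loss $\gamma$. The variance-weighted scheme cannot beat $N^{-1/2}$, whereas (2) with small $\lambda$ and $M=N^2$ scalar outputs achieves $N^{-1+2\gamma}$. For $M\le N$, the correlations do not improve the exponent.

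**Remark 2.** Observability cannot be replaced by detectability, the property used in [1]. If $h_0$ is replaced by zero, the shift register and its $C^1$-small perturbations are still contractions in a weighted norm, and hence detectable. The outputs then carry no information. The pair $\theta_0,\theta_3$ of Appendix E gives the lower bound $cN^{-\kappa_z}$ for every estimator.

## VI. CONCLUSION

For Matérn kernels and observable, randomly excited plants at low noise, the correlations discarded in GP based MHE make online outputs as useful, in terms of rates, as state measurements. The gain ends when the uncertainty about the state coordinates dominates, and no estimator can remove that term.

The results do not give sharp rates for the squared exponential kernel used in [1], and they do not exploit averaging of stochastic noise. They also assume that a sufficiently good solution of a nonconvex problem is found. These questions remain open.

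## APPENDIX

### A. A sampling inequality

Let $\Omega$ be an open subset of a Euclidean space. Call a random finite set $S$, depending on a size parameter $\nu$, *$\nu$-rich in $\Omega$* if each compact $\Omega'\subset\Omega$ admits $c>0$ such that, for large $\nu$,
$$P(S\cap E=\emptyset)\le e^{-c\nu\,\mathrm{vol}(E)}\quad\text{for all Borel }E\subset\Omega'.$$
The offline points are $N$-rich in $\mathcal D\times\mathcal U$. The online windows
$$\omega(t):=(x(t),u(t),\dots,u(t+2L)),\qquad t+2L<M,$$
are $M$-rich in $\mathcal D\times\mathcal U^{2L+1}$. To see this, apply Assumption 2 successively to windows spaced $\ell+2L$ steps apart.

Let $\mathcal V\subset\mathbb R^k$ be open. For vector-valued functions $g$ on $\mathcal V$, consider a deterministic operator
$$Tg(\omega)=\sum_jB_j(\omega)\,g(p_j(\omega)),\qquad\omega\in\Omega. \tag{6}$$
The sum is finite, the maps $p_j:\Omega\to\mathcal V$ are continuous, and the matrices $B_j$ are Borel with $\sum_j\|B_j\|\le b$, where $b\ge1$.

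We say that $T$ *controls* a family of functions if each compact $K\subset\mathcal V$ admits a compact $\Omega_K\subset\Omega$ and $C_K\ge1$ such that, for all members $g$ and all $a\ge0$,
$$\int_K(|g|-C_Ka)_+\le C_K\int_{\Omega_K}(|Tg|-a)_+ . \tag{7}$$

**Lemma 1.** *Let $\sigma>1$ be noninteger and $\gamma_1\in(0,1)$. Let $T$ control a family whose $C^\sigma$ norms on each compact subset of $\mathcal V$ are $O(\Lambda)$. Let $S$ be $\nu$-rich. For each compact $K\subset\mathcal V$ there are a compact $\Omega'\subset\Omega$ and $C$ such that, with probability at least $1-C\exp(-\nu^{\gamma_1/4})$, every member satisfies*
$$\max_K|g|\le C\Big(\max_{S\cap\Omega'}|Tg|+\Lambda\,\nu^{-(1-\gamma_1)\sigma/k}\Big).$$
*The matrices $B_j$ affect $C$ and $\Omega'$ only through $b$ and the data in (7).*

The proof combines a union bound in the manner of [15] with an iteration over level sets in the manner of De Giorgi.

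**Proof.** By homogeneity take $\Lambda=1$. We may assume that $\nu$ is large. Fix an integer $I$, to be chosen below. Choose a compact $K_0\subset\mathcal V$ whose interior contains $K$. For $i<I$, put $\Omega_i=\Omega_{K_i}$ and choose a compact $K_{i+1}\subset\mathcal V$ whose interior contains every $p_j(\Omega_i)$. Set
$$\Omega'=\bigcup_{i<I}\Omega_i,\qquad r=\nu^{-(1-\gamma_1)/k},\qquad a_0=\max_{S\cap\Omega'}|Tg|+C_0r^\sigma,$$
with $C_0$ large. We claim that, with the stated probability, for all $g$, $i<I$, and $a\ge a_0$,
$$\mathrm{vol}\{\omega\in\Omega_i:|Tg|>17ba\}\le C\nu^{-\gamma_1/2}\,\mathrm{vol}\{z\in K_{i+1}:|g|>a\}. \tag{8}$$

Take the cells of a cubic grid of mesh $r$ that meet $\bigcup_jp_j(\Omega_i)$. They lie in $K_{i+1}$. On each cell $Q$, round the coefficients of the Taylor polynomial of $g$ of degree $\lfloor\sigma\rfloor$ to multiples of $r^\sigma$. This gives a polynomial $P_Q$, from a fixed list of at most $\nu^C$ polynomials, with $|g-P_Q|\le C_0r^\sigma\le a$ on $Q$.

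Call $Q$ *active* if $\sup_Q|P_Q|>4a$. A polynomial of bounded degree exceeds half its maximal norm on a fixed fraction of a cube. Hence $|g|>a$ on a fixed fraction of each active cell, and the number $q$ of active cells satisfies
$$q\le C\nu^{1-\gamma_1}\,\mathrm{vol}\{z\in K_{i+1}:|g|>a\}. \tag{9}$$

Let $\tilde g$ equal $P_Q$ on active cells and zero elsewhere. Then $|g-\tilde g|\le5a$ on all the cells, so $|Tg-T\tilde g|\le5ba$ on $\Omega_i$. Let $a'\in[6ba,12ba)$ be a power of two, and put
$$E=\{\omega\in\Omega_i:|T\tilde g|>a'\}.$$
This set contains the set on the left of (8), and it contains no point of $S$.

If $q=0$, then $E$ is empty. If $q\ge1$, then $C_0r^\sigma\le a\le C$, so $a'$ takes $O(\log\nu)$ possible values. Thus $E$ belongs to a deterministic list of at most $\nu^{Cq}$ sets. The probability that, for some $q$, a listed set of volume above $q\nu^{\gamma_1/2-1}$ misses $S$ is at most
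$$\sum_{q\ge1}\nu^{Cq}\exp(-cq\nu^{\gamma_1/2})\le C\exp(-\nu^{\gamma_1/4}).$$
Outside this event $\mathrm{vol}(E)\le q\nu^{\gamma_1/2-1}$, and (9) gives (8).

Integrating (8) over the levels above $a$ and using (7) yields
$$\int_{K_i}(|g|-Ca)_+\le C\nu^{-\gamma_1/2}\int_{K_{i+1}}(|g|-a)_+\qquad(a\ge a_0).$$
After $I$ steps, $\int_{K_0}(|g|-C_1a_0)_+\le C\nu^{-I\gamma_1/2}$ for a constant $C_1$. Suppose $|g|=C_1a_0+t$ at a point of $K$, with $t>0$. Since $g$ is uniformly bounded and Lipschitz near $K$, the integral is at least $ct^{k+1}$. Choosing $I$ with $I\gamma_1/(2k+2)\ge\sigma/k$ gives $t\le Cr^\sigma$. ∎

### B. The linearized problem

We use two consequences of the local normal form of a $C^1$ submersion between open sets. First, the image of Lebesgue measure on a compact set has bounded density. Second, if the submersion is onto, then this density is bounded below on any given compact subset of the target, for a suitable compact subset of the domain. By Assumption 2, the nominal maps $(x_0,u_0,\dots,u_{j-1})\mapsto x_j$ are submersions from $\mathcal D\times\mathcal U^j$ onto $\mathcal D$.

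Fix $\beta\in(0,1)$ with $H^s(\mathbb Z)\subset C^{1+\beta}(\mathbb Z)$. Extend $\theta$ to $\mathbb R^d$ and mollify $D_xf$ and $D_xh$ at a small scale $\varrho$. This gives matrix functions $F,G$ with
$$\|F-D_xf\|_\infty+\|G-D_xh\|_\infty\le C\varrho^\beta,\qquad\|F\|_{C^s}+\|G\|_{C^s}\le C\varrho^{-s}.$$
The map $f$ itself is not smoothed.

A window $\omega=(x_0,u_0,\dots,u_{2L})$ defines nominal points $z_j=(x_j,u_j)$. For $g=(g_f,g_h)$, consider
$$\xi_{j+1}=F(z_j)\xi_j+g_f(z_j),\qquad\zeta_j=G(z_j)\xi_j+g_h(z_j). \tag{10}$$
Let $O$ be the matrix that maps $\xi_0$ to $(\zeta_0,\dots,\zeta_{L-1})$ when $g=0$. Letting $x_0'\to x_0$ in Assumption 1 shows that, for small $\varrho$,
$$O^\top O\ge\tfrac12c_oI\quad\text{along every nominal trajectory.} \tag{11}$$

We define three linear operators.

* $Rg(\omega)$ is the vector $(\zeta_0,\dots,\zeta_{2L})$ for the $\xi_0$ that minimizes its norm. This is a parity-space residual [14]. It is an orthogonal projection of the output for $\xi_0=0$, so it has the form (6), with $b$ independent of $\varrho$.
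* For $\varphi:\mathcal D\to\mathbb R^n$, put
$$\Gamma\varphi(z)=\big(\varphi(f(z))-F(z)\varphi(x),\,-G(z)\varphi(x)\big).$$
This represents an infinitesimal change of coordinates. It also has the form (6).
* Fix a closed cube $U_0\subset\mathcal U$, and let $\langle\cdot\rangle$ denote the average over inputs in $U_0$. For $x\in\mathcal D$, let $\varphi_g(x)$ be the $\xi_0$ that minimizes $\langle\sum_{j<L}|\zeta_j|^2\rangle$ when $x_0=x$.

If $g=\Gamma\varphi$, then $\xi_j=\varphi(x_j)$ solves (10) with zero output. Hence
$$R\Gamma\varphi=0,\qquad\varphi_{\Gamma\varphi}=\varphi. \tag{12}$$
For any $\xi_0$, the normal equations give $\langle O^\top O\rangle(\xi_0-\varphi_g(x_0))=\langle O^\top(\zeta_j)_{j<L}\rangle$. By (11),
$$|\xi_0-\varphi_g(x_0)|\le C\big\langle|(\zeta_j)_{j<L}|\big\rangle. \tag{13}$$

**Lemma 2.** *Let $g$ range over a bounded subset of $H^s(\mathbb Z)$, and write $g=\Gamma\varphi_g+\rho_g$.*

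1. *There is $q_0\geq 1$ such that, on every compact subset of their domains, $\varphi_g$ and $\rho_g$ have $H^s$ norm $O(\varrho^{-q_0})$.*
2. *$\Gamma$ controls the family $\{\varphi_g\}$ on $\mathcal D$, uniformly for small $\varrho$.*
3. *$R$ controls the family $\{\rho_g\}$ on $\mathcal D\times\mathcal U$, uniformly for small $\varrho$.*

**Proof.** *Part 1.* We first show that $\psi\mapsto\psi\circ f$ is bounded from $H^s_{\rm loc}(\mathcal D)$ to $H^s_{\rm loc}(\mathcal D\times\mathcal U)$. A derivative of order $l$, $1\le l\le s$, is a sum of terms
$$(D^j\psi)\circ f\cdot\prod_{i=1}^jD^{l_i}f,\qquad l_i\ge1,\quad\sum_il_i=l .$$
Since $s>d/2+1$, Sobolev embedding puts derivatives of order $j\in[1,s]$ of either function in $L_{\rm loc}^{2(s-1)/(j-1)}$, read as $L_{\rm loc}^\infty$ for $j=1$. Composition with the submersion $f$ preserves these spaces. The reciprocal exponents add up to $(l-1)/(2s-2)\le1/2$, so Hölder's inequality bounds each term in $L^2_{\rm loc}$. Smooth approximation justifies the chain rule.

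Expanding the quadratic that defines $\varphi_g$ gives $\varphi_g=-W_L^{-1}b_L$, where $W_0=0$, $b_0=0$, and
$$W_{j+1}=\big\langle G^\top G+F^\top(W_j\circ f)F\big\rangle,$$
$$b_{j+1}=\big\langle G^\top g_h+F^\top\big((W_j\circ f)g_f+b_j\circ f\big)\big\rangle .$$
The space $H^s_{\rm loc}$ is an algebra, and averaging over $u$ is bounded from $H^s_{\rm loc}(\mathcal D\times\mathcal U)$ to $H^s_{\rm loc}(\mathcal D)$. So the local norms of $W_L$ and $b_L$ are bounded by a fixed power of $\varrho^{-1}$. Since $W_L\ge c_oI/2$, differentiating the inverse and using the same Hölder estimate gives such a bound for $W_L^{-1}$. The bounds for $\varphi_g$, $\Gamma\varphi_g$, and $\rho_g$ follow.

*Part 2.* Apply (13) to $\Gamma\varphi$ with $\xi_0=0$. By (12),
$$|\varphi(x_0)|\le C\sum_{j<L}\langle|\Gamma\varphi(z_j)|\rangle.$$
Jensen's inequality gives
$$(|\varphi(x_0)|-CLa)_+\le C\sum_{j<L}\big\langle(|\Gamma\varphi(z_j)|-a)_+\big\rangle .$$
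Integrate over $x_0$ in a compact set. Each $z_j$ then has bounded density and compact support in $\mathcal D\times\mathcal U$. This proves (7).

*Part 3.* Write $\rho=\rho_g$. By (12), $\varphi_\rho=0$. Fix $z=(x,u)$ and any past $\pi=(x_0,u_0,\dots,u_{L-1})\in\mathcal D\times\mathcal U^L$ with $x_L=x$. Run (10) with $\rho$ in place of $g$, from the $\xi_0$ that minimizes $\sum_{j<L}|\zeta_j|^2$. The resulting $\xi_L$ depends on $\pi$ but not on later inputs.

Let $\omega$ be any window extending $\pi$. Both this $\xi_0$ and the minimizer for the whole window produce outputs of norm at most $|R\rho(\omega)|$ in the first $L$ steps. By (11), they differ by at most $C|R\rho(\omega)|$. Hence our trajectory satisfies
$$|(\zeta_0,\dots,\zeta_{2L})|\le C|R\rho(\omega)|$$
for every extension $\omega$.

Let $A_1$ be the average of $|R\rho(\pi,u')|$ over $u'\in U_0^{L+1}$. Let $A_2$ be the average of $|R\rho(\pi,u,u')|$ over $u'\in U_0^L$. Applying (13) at time $L$ gives $|\xi_L|\le CA_1$. Now take $u_L=u$. Applying (13) at time $L+1$, and using the bound on $\zeta_L$, gives
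$$|F(z)\xi_L+\rho_f(z)|+|G(z)\xi_L+\rho_h(z)|\le CA_2 .$$
Therefore $|\rho(z)|\le C(A_1+A_2)$. By Jensen's inequality, $(|\rho(z)|-2Ca)_+$ is at most $C$ times the sum of the two corresponding averages of $(|R\rho|-a)_+$.

Given a compact $K$, integrate over $u$ in its input projection. Integrate also over $\pi$ in a compact set for which $x_L$ has density bounded below on the state projection of $K$. This proves (7). ∎

From now on, $\varrho=N^{-\gamma/(2q_0)}$.

**Lemma 3.** *Let $M\ge N$, with $N$ large. For each compact $K\subset\mathcal D\times\mathcal U$ there is a compact $\Omega'\subset\mathcal D\times\mathcal U^{2L+1}$ such that, with probability at least $1-C\exp(-N^c)$, every $g$ in a given bounded subset of $H^s(\mathbb Z)$ satisfies*
$$\max_K|g|\le C\Big(\max_{i}|g(z_i^d)|+\max_{t:\,\omega(t)\in\Omega'}|Rg(\omega(t))|+\alpha_{N,M}\Big).$$

**Proof.** In dimension $k$, $H^s_{\rm loc}$ embeds in $C^\sigma_{\rm loc}$ for $\sigma<s-k/2$. For $k=n$ and $k=d$, choose $\sigma>1$ and $\gamma_1$ so that $(1-\gamma_1)\sigma/k\ge s/k-1/2-\gamma/2$. By Lemma 2, we may apply Lemma 1 with $\Lambda=N^{\gamma/2}$.

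For a compact $K_1\subset\mathcal D$, we have $\max_K|g|\le\max_K|\rho_g|+C\max_{K_1}|\varphi_g|$. Apply Lemma 1 to $\Gamma$ and the offline points, and use $\Gamma\varphi_g=g-\rho_g$. For a compact $K_2$ with $K\subset K_2\subset\mathcal D\times\mathcal U$, this gives
$$\max_{K_1}|\varphi_g|\le C\Big(\max_i|g(z_i^d)|+\max_{K_2}|\rho_g|+N^{-\kappa_x+\gamma}\Big).$$
Next apply Lemma 1 to $R$ and the online windows. Since $R\rho_g=Rg$ and $M\ge N$,
$$\max_{K_2}|\rho_g|\le C\Big(\max_{t:\,\omega(t)\in\Omega'}|Rg(\omega(t))|+M^{-\kappa_z+\gamma}\Big).$$
The three inequalities together prove the lemma. ∎

### C. Proof of Theorem 1

Put $g=\bar\theta-\theta$, which is bounded in $H^s(\mathbb Z)$, and put $\mu=\|g\|_\infty+\delta+N^{-1}$.

*Step 1: a coarse bound.* The offline residuals and Lipschitz continuity give $|g(z_i^d)|\le C\delta$. Cover $\mathbb Z$ by $O(\sqrt N)$ balls of radius $N^{-1/(2d)}$ centered in $\mathbb Z$. Each misses all offline points with probability at most $e^{-c\sqrt N}$. Hence, with the required probability,
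$$\mu\le C\big(\delta+N^{-1/(2d)}\big). \tag{14}$$
The left sides of (4) and (5) are bounded. By enlarging $C$, we may therefore assume that $\delta$ is small and $N$ is large, so that $\mu$ is small.

*Step 2: linearization.* Consider $L$ or $2L+1$ consecutive steps starting at time $t$. Let $z_j=(x_j,u(t+j))$ be the nominal trajectory from $x(t)$. It is within $C\delta$ of the true trajectory. Put $\xi_j=\bar x(t+j)-x_j$.

The sequence $\bar x$ satisfies (1), with the measured outputs, for disturbances of size at most $\|g\|_\infty+\delta$. Assumption 1 and Lipschitz continuity therefore give $|\xi_j|\le C\mu$. Interpolation between $C^0$ and $C^{1+\beta}$ gives $\|Dg\|_\infty\le C\mu^{\beta/(1+\beta)}$.

It follows that, on the segment from $z_j$ to $\bar z(t+j)$, the Jacobian $D_x\bar\theta$ differs from $(F(z_j),G(z_j))$ by at most
$$C\big(\|Dg\|_\infty+|\xi_j|^\beta+\varrho^\beta\big)\le C\mu^\tau$$
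for a fixed $\tau>0$. Thus
$$\xi_{j+1}=F(z_j)\xi_j+g_f(z_j)+O(\delta+\mu^\tau|\xi_j|),$$
$$0=G(z_j)\xi_j+g_h(z_j)+O(\delta+\mu^\tau|\xi_j|).$$
Using (11) and absorbing the terms with the small factor $\mu^\tau$, we obtain
$$\max_j|\xi_j|\le C\big(\delta+\max_j|g(z_j)|\big). \tag{15}$$
For $2L+1$ steps, use this $\xi_0$ as a competitor in the definition of $R$. Together with (15), this gives
$$|Rg(\omega(t))|\le C\big(\delta+\mu^\tau\max_j|g(z_j)|\big). \tag{16}$$

*Step 3: the model error.* If $M<N$, apply Lemma 1 to the identity operator and the offline points. It gives $\max_K|g|\le C(\delta+N^{-\kappa_z+\gamma})$, which implies (4).

If $M\ge N$, insert (16) into Lemma 3. The nominal points of windows in $\Omega'$ lie in a compact $K'\subset\mathcal D\times\mathcal U$, so
$$\max_K|g|\le C(\delta+\alpha_{N,M})+C\mu^\tau\max_{K'}|g| .$$
Apply the same inequality to $K'$, and continue for a fixed number $I$ of steps with $I\tau\ge\max\{1,2d\kappa_x\}$. By (14), the last term becomes $C\mu^{I\tau}\|g\|_\infty\le C(\delta+N^{-\kappa_x})$. Only finitely many events were used, and none depends on the fit or on $\delta$. This proves (4).

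*Step 4: the state error.* Apply (15) to $L$ steps. Each $z_j$ is within $C\delta$ of $z(t+j)\in K$, and $g$ is Lipschitz. Hence (4) gives (5). ∎

*Uniformity.* The plant entered the constants only through $\|\theta\|_{\mathcal H}$, the constants in the assumptions, and finitely many compact sets and density bounds for submersions. After a slight enlargement of these sets, the bounds persist under $C^1$-small changes of $f$. The constants are therefore uniform over plants in a $C^1$ neighborhood that have bounded $\mathcal H$ norm and satisfy the assumptions with the same sets and constants.

### D. Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** In the first case, (3) gives
$$V(\hat\theta,\hat x)\le V(\theta,x)\le\|\theta\|_{\mathcal H}^2+C\delta_2^2/\lambda\le C.$$
So $(\hat\theta,\hat x)$ is a $(C,C\sqrt\lambda)$-fit, and $\delta_\infty\le\sqrt\lambda$. In the second case, the true pair is feasible. A minimizer exists by weak compactness and the compact embedding of $\mathcal H$ in $C^0$, and its norm is at most $\|\theta\|_{\mathcal H}$. Theorem 1 applies in both cases. ∎

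**Proof of Corollary 2.** Let $\delta'$ be the expression in parentheses in the claimed bound. By (4), the true states have cost at most $C\delta'^2$. All residuals of the minimizer are therefore at most $C\delta'$. If $\delta'$ is small, then so are $\|g\|_\infty$ and $N^{-1}$, by (14) and the definition of $\alpha_{N,M}$. Steps 2 and 4 of Appendix C are deterministic and apply with $C\delta'$ in place of $\delta$. If $\delta'$ is not small, the bound follows from compactness of $\mathbb X$. ∎

### E. Proof of Theorem 2

We use the two-point method [16]. All plants are driven by the same inputs and sampled at the same offline points. Take $\mathcal D=(-1,1)^n$, $\mathcal U=(-1,1)^m$, and $L=n$. Let $\chi$ be a smooth function supported in the open unit ball of the relevant dimension, with $\chi(0)=1$. Write $e_i$ for the unit vectors.

*A change of coordinates.* Put
$$r=(6N)^{-1/n},\qquad a_1=r^{s-n/2},\qquad\Phi(x)=x+a_1\chi(x/r)e_1 .$$
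Since $a_1/r\to0$, for large $N$ the map $\Phi$ is a diffeomorphism of $\mathbb X$. It is the identity outside the ball of radius $r$. Define $\theta_1$ by
$$f_1(x,u)=\Phi\big(f_0(\Phi^{-1}(x),u)\big),\qquad h_1(x,u)=h_0(\Phi^{-1}(x),u).$$
Since $\theta_0$ is linear, rescaling by $r$ shows that the derivatives of order $j\le s$ of $\theta_1-\theta_0$ are $O(a_1r^{-j})$. This difference is supported in $\{|x|\le r\}\cup\{|f_0(z)|\le r\}$, a subset of $\mathbb Z$ of volume $O(r^n)$. Hence it is bounded in $H^s$ and tends to zero in $C^1$. The assumptions hold for $\theta_0$ and pass to $\theta_1$ by conjugation, with uniform constants.

*Local changes of the dynamics.* Let $\theta_2$ and $\theta_3$ have the output map $h_0$ and the transition map
$$f_0(z)+r^{s-d/2}\chi(z/r)e_n,$$
with $r=(3(N+M))^{-1/d}$ and $r=(3N)^{-1/d}$, respectively. Call the two heights $r^{s-d/2}$ by $a_2$ and $a_3$. These perturbations are also bounded in $H^s$ and tend to zero in $C^1$.

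For large $N$, the last component of the transition map is a diffeomorphism of $[-1,1]$ in $u_1$, with derivative in $[1/2,2]$. This gives Assumption 2 with $\ell=n+1$. The map from the initial state to $n$ outputs is $C^1$-close to the identity, which gives Assumption 1. The uniformity statement in Appendix C thus covers all four plants.

*The final steps.* For $\theta_0$, $\theta_2$, and $\theta_3$, each $z(t)$ with $M-2n-1\le t\le M-2$ has a coordinate equal to $1/2$, so it avoids the perturbation. Consequently $z(M-1)=0$. The trajectory of $\theta_1$ is the image under $\Phi$ of that of $\theta_0$. The terminal states of the four plants are therefore
$$0,\qquad a_1e_1,\qquad a_2e_n,\qquad a_3e_n,$$
and in each case the last $L$ state-input pairs lie in $K$.

*Part 1.* The plants $\theta_0$ and $\theta_1$ have identical online outputs. Their offline data coincide unless an offline state or its successor lies in the ball of radius $(6N)^{-1/n}$. This has probability at most $1/3$.

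The data of $\theta_0$ and $\theta_2$ coincide unless an offline point, or a point $z(t)$ of $\theta_0$ with $t\le M-2$, lies in the support of the perturbation. Each such point is either uniform on $\mathbb Z$ or has a coordinate equal to $1/2$. So this probability is also at most $1/3$.

When the data of $\theta_0$ and $\theta_i$ coincide, $i\in\{1,2\}$, any estimate of $x(M)$ is wrong by at least $a_i/2$ for one of the two plants. Hence one of them has such an error with probability at least $1/3$. Since $a_1\ge cN^{-\kappa_x}$ and $a_2\ge c(N+M)^{-\kappa_z}$, choosing the larger height proves the bound for the state. The bound for the model follows in the same way, because $|h_1-h_0|=a_1$ at $(a_1e_1,0)$ and $|f_2-f_0|=a_2$ at $0$.

*Part 2.* With probability at least $2/3$, the plants $\theta_0$ and $\theta_3$ have the same offline data and hence the same posterior mean. Write $m_{+,x}$ for its state components. For one of the two plants,
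$$|m_{+,x}(0)-f(0)|\ge a_3/2\ge cN^{-\kappa_z} \tag{17}$$
holds with probability at least $1/3$. The offline data are noise-free, so $\|m_+\|_{\mathcal H}\le\|\theta\|_{\mathcal H}$, and $m_+$ is uniformly Lipschitz.

Let $e=\max_{j\in\{M-1,M\}}|\hat x(j|M)-x(j)|$. If $e\ge1/2$, there is nothing to prove. Otherwise $\hat x(M|M)$ lies in the interior of $\mathbb X$. In the scheme of [1], the last process residual enters only its own positive definite cost term and the constraint on the terminal state. It must therefore vanish at the optimum, so
$$\hat x(M|M)=m_{+,x}\big(\hat x(M-1|M),0\big).$$
Since $x(M-1)=0$ and $x(M)=f(0)$, we obtain $|m_{+,x}(0)-f(0)|\le Ce$. Together with (17), this proves the claim. ∎
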